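\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bs}{\mathbf{s}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Inverse $M$-matrices, stability of the inner product characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $U$ be a positive definite matrix of size $n$ such that $U$ and $U^t$ satisfy $\langle (Ux-\ind)^+,x\rangle\ge-\varepsilon\langle Ux,x\rangle$, where $\varepsilon\le c/\log^2n$, or $\varepsilon$ is arbitrary and $U$ is symmetric. We prove that $U^{-1}$ is within $C\sqrt{n\varepsilon}\log^6n$ of a row and column diagonally dominant $M$-matrix, in relative Frobenius norm. This is optimal up to the logarithm, and the power of $n$ cannot be lowered even in operator norm. For symmetric matrices, $\varepsilon=n^{-\alpha}$ forces the spectral error to tend to zero if $\alpha>1$, and does not if $\alpha<1$.
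\end{abstract}

\tableofcontents

\section{Introduction and Main Results.}

Dellacherie, Mart\'inez and San Mart\'in \cite{DMS} characterized several classes of inverse $M$-matrices by the sign of an inner product. One of their motivations is that such a condition passes to the limit. In this article we make their main theorem quantitative. We allow the inner product to be slightly negative and we estimate, from above and below, how far the matrix can then be from a potential.

\begin{definition}
A \emph{$Z$-matrix} is a real square matrix with nonpositive off-diagonal entries. It is a nonsingular \emph{$M$-matrix} if it has a nonnegative inverse. We call $V$ a \emph{potential} if $V=N^{-1}$ for a nonsingular $M$-matrix $N$ with $N\ind\ge0$, and a \emph{double potential} if also $N^t\ind\ge0$.
\end{definition}

Here $\ind$ is the vector of ones. We write $\langle\,,\rangle$ and $\|\cdot\|_2$ for the euclidean inner product and norm. Products, minima and functions of vectors, such as $x^+$ and $|x|$, are taken entry by entry. For $\varepsilon\ge0$, the inequality we study is
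\begin{equation}\tag{$I_\varepsilon$}
\langle (Ux-\ind)^+,x\rangle\ \ge\ -\varepsilon\,\langle Ux,x\rangle\qquad\text{for all }x\in\RR^n.
\end{equation}
Theorem 1.1 of \cite{DMS} states that a nonsingular nonnegative matrix satisfying $(I_0)$ is a potential, and that every double potential satisfies $(I_0)$.

We say that $U$, symmetric or not, is \emph{positive definite} if $\langle Ux,x\rangle>0$ for $x\ne0$. In that case we put
$$
M=U^{-1},\qquad S=\tfrac12(M+M^t),\qquad \|y\|=\langle y,Sy\rangle^{1/2}.
$$
The relative error made in replacing $M$ by $N$ is measured in the Frobenius or the operator norm:
$$
d_F(M,N)=\|S^{-1/2}(N-M)S^{-1/2}\|_F,\qquad
d_{\op}(M,N)=\|S^{-1/2}(N-M)S^{-1/2}\|_{\op}.
$$
Clearly $d_{\op}\le d_F$. The main result is the following.

\begin{theorem}\label{the:1}
There are absolute constants $c,C>0$ with the following property. Let $U$ be positive definite of size $n\ge2$, let $0\le\varepsilon\le c/\log^2n$, and put $\eta=C\sqrt{n\varepsilon}\,\log^6n$.
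\begin{enumerate}[(i)]
\item If $U$ satisfies $(I_\varepsilon)$, there are a $Z$-matrix $N$ and a vector $\mu\ge0$ such that
$$
d_F(M,N)\le\eta,\qquad \|U\mu-\ind\|\le5\sqrt\varepsilon\,\|\ind\|.
$$
When $\eta<1$, $N$ is a nonsingular $M$-matrix.
\item If $U$ and $U^t$ satisfy $(I_\varepsilon)$, there is a double potential $V$ with $d_F(M,V^{-1})\le\eta$. If $U$ is symmetric, $V$ can be taken symmetric, and the upper bound on $\varepsilon$ is not needed.
\item Conversely, if $d_{\op}(M,V^{-1})\le\delta\le1/2$ for some potential $V$, then $U$ satisfies $(I_{\delta^2/2})$.
\end{enumerate}
\end{theorem}

The case $\varepsilon=\delta=0$ gives back the theorem of \cite{DMS}; see Section \ref{sec:comp}, where we also show that the hypothesis on $U^t$ in $(ii)$ cannot be dropped. The estimates do not depend on the condition number of $U$. For symmetric $U$, part $(ii)$ says that the eigenvalues $\lambda_i$ of $UV^{-1}$ satisfy
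$$
\frac1n\sum_i(\lambda_i-1)^2\le C^2\varepsilon\log^{12}n .
$$
So a polylogarithmically small $\varepsilon$ brings most of them close to $1$. The next theorem shows that controlling all of them requires much more.

\begin{theorem}\label{the:2}
For every $\gamma\in(0,1/2)$ there are $c_\gamma>0$ and $n_\gamma$ such that the following holds for $n\ge n_\gamma$ and $0<\varepsilon\le1$. There are symmetric positive definite matrices $U_1,U_2$ of size $n$, with positive entries and satisfying $(I_\varepsilon)$, such that for every $Z$-matrix $N$
$$
d_F(U_1^{-1},N)\ge\tfrac1{10}\sqrt{n\varepsilon},\qquad
d_{\op}(U_2^{-1},N)\ge c_\gamma\min\{1,\,n^{1/2-\gamma}\sqrt\varepsilon\}.
$$
\end{theorem}

\begin{corollary}
Let $\Delta(n,\varepsilon)=\sup_U\inf_Vd_{\op}(U^{-1},V^{-1})$, where $U$ runs over the nonnegative symmetric positive definite matrices of size $n$ satisfying $(I_\varepsilon)$, and $V$ over the symmetric potentials. Then $\Delta(n,n^{-\alpha})\to0$ if $\alpha>1$, while $\liminf_n\Delta(n,n^{-\alpha})>0$ if $0<\alpha<1$.
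\end{corollary}
\begin{proof}
Use Theorem \ref{the:1} $(ii)$, and Theorem \ref{the:2} with $\gamma=(1-\alpha)/2$.
\end{proof}

The exact theory is classical. The link between potentials and maximum principles is due to Choquet and Deny \cite{CD}, and the link with contractions to Beurling and Deny \cite{BD}; see also the book \cite{book}. After the substitution $y=Ux$, $(I_0)$ says that $-M$ is a Dirichlet operator. Among generators of contraction semigroups on $L^2$, this property characterizes the sub-Markovian ones (\cite{MR}, Section I.4; see \cite{FJS} for $L^p$). We therefore claim no novelty for $\varepsilon=0$. For $\varepsilon>0$, the closest works we know are \cite{OT}, on the analogous stability question for disjointness preserving operators, and \cite{JLM}, which recovers a graph Laplacian from a matrix already assumed to be spectrally close to one.

Several of our tools are borrowed. The duality with nonnegative rank one decompositions is the one behind the nonnegative nuclear norm of Fawzi and Parrilo \cite{FP}. Random projections and random Lipschitz partitions of unity come from the theory of Lipschitz extensions \cite{JL,LN}. The example $U_2$ uses Maurey's sampling argument \cite{Pisier}, and composition with a Hadamard matrix as in communication complexity \cite{GLMWZ}.

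From now on $C$ denotes an absolute constant that may change from line to line.

\section{Proof of Theorem \ref{the:1}.}

We first put $(I_\varepsilon)$ in bilinear form.

\begin{definition}
A pair of vectors $(a,b)$ is \emph{admissible}, at level $r\ge0$, if $a\ge0$, $b\le r\ind$, and $b_i=r$ whenever $a_i>0$. A matrix $M$ with $\|y\|^2=\langle y,My\rangle\ge0$ for all $y$ satisfies $(B_\delta)$ if
$$
\langle a,Mb\rangle\ge-\delta\|a\|\|b\|\qquad\text{for all admissible }(a,b).
$$
\end{definition}

If $a,b\ge0$ have disjoint supports, then $(a,-b)$ is admissible at level $0$. Thus $(B_\delta)$ implies
\begin{equation}\label{eq:disj}
\langle a,Mb\rangle\le\delta\|a\|\|b\|\qquad\text{whenever }a,b\ge0,\ ab=0.
\end{equation}
We shall need an extra index $0$. Define $R:\RR^{n+1}\to\RR^n$ by $(Ru)_i=u_i-u_0$, and let $\widehat M=R^tMR$. This is the extension of $M$ with zero row and column sums.

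\begin{lemma}\label{lem:basic}
Let $U$ be positive definite and $M=U^{-1}$.
\begin{enumerate}[(a)]
\item $(I_\varepsilon)$ with $\varepsilon\le1$ implies $(B_{5\sqrt\varepsilon})$, and $(B_\delta)$ with $\delta\le1/2$ implies $(I_{\delta^2/2})$.
\item If $M$ and $M^t$ satisfy $(B_\delta)$, so does $\widehat M+D$ for every nonnegative diagonal matrix $D$.
\item $d_F(M,N)$ and $d_{\op}(M,N)$ do not increase when $M,N$ are replaced by corresponding principal submatrices.
\end{enumerate}
\end{lemma}
\begin{proof}
$(a)$ By scaling and continuity, $(I_\varepsilon)$ gives $\langle(y-r\ind)^+,My\rangle\ge-\varepsilon\|y\|^2$ for all $y$ and $r\ge0$. For $y=b+ta$, with $(a,b)$ admissible and $t>0$, we have $(y-r\ind)^+=ta$. Hence
$$
-\langle a,Mb\rangle\le(1+2\varepsilon)t\|a\|^2+2\varepsilon t^{-1}\|b\|^2,
$$
and we minimize over $t$. Conversely, the pair $a=(y-\ind)^+$, $b=y-a$ is admissible, so
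$$
\langle a,My\rangle\ge\|a\|^2-\delta\|a\|(\|a\|+\|y\|)\ge-\tfrac12\delta^2\|y\|^2 .
$$

$(b)$ Let $(a,b)$ be admissible in $\RR^{n+1}$ and $u=r\ind-b$. Then $u\ge0$, $au=0$ and $\langle a,\widehat Mb\rangle=-\langle Ra,MRu\rangle$. If $a_0=0$, the pair $(Ra,-Ru)$ is admissible at level $u_0$ and we use the hypothesis on $M$. Otherwise $u_0=0$, the pair $(Ru,-Ra)$ is admissible at level $a_0$, and we use the hypothesis on $M^t$. Adding $D$ does not decrease the norms, and $\langle a,Db\rangle\ge0$.

$(c)$ If $J$ is the coordinate embedding, $O=S^{1/2}J(J^tSJ)^{-1/2}$ is an isometry, and the error matrix $E=S^{-1/2}(N-M)S^{-1/2}$ is replaced by $O^tEO$.
\end{proof}

The proof rests on the following decomposition, established in Section \ref{sec:dec}. For $S=\II$ it suffices to split $H$ into its rows. The difficulty is to obtain a bound uniform in $S$.

\begin{theorem}\label{the:dec}
Let $S$ be symmetric positive definite of size $n\ge2$, and $\ell=1+\lceil\log_2n\rceil$. Assume that $S$ satisfies \eqref{eq:disj} with $\delta\le1/(64\ell)$. Then every nonnegative matrix $H$ of size $n$ is a finite sum $H=\sum_\nu a_\nu b_\nu^t$ with $a_\nu,b_\nu\ge0$ and
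$$
\sum_\nu\|a_\nu\|\|b_\nu\|\le C\sqrt n\,\ell^6\,\|S^{1/2}HS^{1/2}\|_F .
$$
\end{theorem}

\begin{proof}[Proof of Theorem \ref{the:1}]
In $(i)$ and $(ii)$ put $\delta=5\sqrt\varepsilon$, and choose $c$ so that Theorem \ref{the:dec} applies in sizes $n$ and $n+1$.

$(i)$ The matrix $M$ satisfies $(B_\delta)$, so $M$ and $S$ satisfy \eqref{eq:disj}. Let $N$ minimize $d_F(M,\cdot)$ on the closed convex cone of $Z$-matrices, and set $H=S^{-1}(M-N)S^{-1}$. The optimality conditions are $\sum H_{ij}N_{ij}=0$ and $\sum H_{ij}Z_{ij}\le0$ for every $Z$-matrix $Z$. The latter says that $H\ge0$ and that its diagonal vanishes. So the vectors given by Theorem \ref{the:dec} satisfy $a_\nu b_\nu=0$, and
$$
d_F(M,N)^2=\sum_{i,j}H_{ij}M_{ij}=\sum_\nu\langle a_\nu,Mb_\nu\rangle\le C\delta\sqrt n\,\ell^6\,d_F(M,N).
$$
This is the first estimate, and it used only $(B_\delta)$. If $\eta<1$, then $N$ is a positive definite $Z$-matrix, hence a nonsingular $M$-matrix (\cite{HJ}, Theorem 2.5.3).

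Next, let $\mu$ be the projection of $M\ind$ on the nonnegative orthant for the inner product $\langle\cdot,S^{-1}\cdot\rangle$, and $a=S^{-1}(\mu-M\ind)$. Then $a\ge0$ and $\langle a,\mu\rangle=0$. As $(a,\ind)$ is admissible, $\|a\|^2=-\langle a,M\ind\rangle\le\delta\|a\|\|\ind\|$. For $w=U\mu-\ind$ we have $Mw=Sa$, so $\|w\|^2=\langle w,Sa\rangle\le\delta\|w\|\|\ind\|$.

$(ii)$ By Lemma \ref{lem:basic} $(b)$, the first estimate applies to $\widehat M+t\II$ for $t>0$. We get $Z$-matrices
$$
\widehat M+t\II+(\widehat S+t\II)^{1/2}E_t(\widehat S+t\II)^{1/2},\qquad\|E_t\|_F\le C\delta\sqrt n\,\ell^6 .
$$
Along a sequence $t\downarrow0$ they converge to a $Z$-matrix $\widehat M+\widehat S^{1/2}E\widehat S^{1/2}$, whose row and column sums vanish. Deleting the index $0$ leaves a $Z$-matrix $N$ with $N\ind\ge0$ and $N^t\ind\ge0$. By Lemma \ref{lem:basic} $(c)$ and continuity, $d_F(M,N)\le C\delta\sqrt n\,\ell^6$. If $M$ is symmetric we may replace $N$ by $\frac12(N+N^t)$.

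When $\varepsilon=0$ we have $N=M$, and we take $V=U$. Otherwise we take $V=(N+t\II)^{-1}$ with $t>0$ small, which is a double potential by strict diagonal dominance.

Finally, let $U$ be symmetric and $\varepsilon>c/\log^2n$. Then $\eta>\sqrt n$ if $C$ is large, whereas $d_F(M,t\II)\to\sqrt n$ as $t\downarrow0$. So $V=t^{-1}\II$ works.

$(iii)$ Let $N=V^{-1}$. For admissible $(a,b)$ we have $\langle a,Nb\rangle=r\langle a,N\ind\rangle-\langle a,N(r\ind-b)\rangle\ge0$, because $a$ and $r\ind-b$ are nonnegative with disjoint supports. Hence $M$ satisfies $(B_\delta)$, and Lemma \ref{lem:basic} $(a)$ applies.
\end{proof}

\section{Proof of Theorem \ref{the:dec}.}\label{sec:dec}

Throughout this section $S$ is as in Theorem \ref{the:dec}, and $(u,v)_S=\langle u,Sv\rangle$. We often use that $\sum\|u_\nu\|^2=\EE\|\sum\sigma_\nu u_\nu\|^2$ for orthonormal random variables $\sigma_\nu$, such as independent random signs. We begin by bounding two nonlinear operations.

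\begin{lemma}\label{lem:min}
We have $\|\,|u|\,\|^2\le2\|u\|^2$, and $\|\min_{i\le k}u_i\|^2\le2\sum_{i\le k}\|u_i\|^2$ for any $k\le n$ vectors.
\end{lemma}
\begin{proof}
Let $\kappa=(1+\delta)/(1-\delta)$, so that $\kappa^\ell\le2$. From $2(u^+,u^-)_S\le\delta(\|u^+\|^2+\|u^-\|^2)$ we get $\|\,|u|\,\|^2\le\kappa\|u\|^2$. Therefore
$$
\|u\wedge v\|^2+\|u\vee v\|^2=\tfrac12\big(\|u+v\|^2+\|\,|u-v|\,\|^2\big)\le\kappa(\|u\|^2+\|v\|^2).
$$
Iterate along a binary tree of depth at most $\ell$.
\end{proof}

\begin{lemma}\label{lem:lip}
Let $p,x,y\in\RR^n$ with $p\ge0$. Assume $|x_i|\le T$, $|y_i|\le\Lambda T$ and $|y_i-y_j|\le\Lambda|x_i-x_j|$ for all $i,j$. Then $\|py\|\le8\Lambda(\|px\|+T\|p\|)$.
\end{lemma}
\begin{proof}
We may assume $T=\Lambda=1$ and $x_1\le\dots\le x_n$. Let $\mathcal L$ be the compact set of all $y$ satisfying the hypotheses, and take $y\in\mathcal L$ with $\Gamma=\|py\|$ maximal. The vectors $v=(x+y)/2$ and $w=(x-y)/2$ are nondecreasing, and $vw=(x^2-y^2)/4\in\mathcal L$. Expanding gives
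$$
\Sigma:=\sum_{i<j}S_{ij}p_ip_j(v_j-v_i)(w_j-w_i)=(p,pvw)_S-(pv,pw)_S,
$$
and so
\begin{equation}\label{eq:boot}
\tfrac14\Gamma^2\le\tfrac14\|px\|^2+\|p\|\Gamma+\Sigma .
\end{equation}
Let $v'_k=v_{k+1}-v_k\ge0$ and $w'_k=w_{k+1}-w_k\ge0$. Then
$$
\Sigma=\sum_{k,l=1}^{n-1}v'_kw'_l\,\big(p\ind_{\{i\le k\wedge l\}},\,p\ind_{\{i>k\vee l\}}\big)_S .
$$
Partition the pairs $(k,l)$ into diagonal singletons and blocks $I\times I'$, $I'\times I$, where $I,I'$ are the left and right halves of a dyadic interval, intersected with $\{1,\dots,n-1\}$. The block $I\times I'$ contributes $(pf,pg)_S$, where
$$
f_i=\sum_{k\in I,\,k\ge i}v'_k,\qquad g_i=\sum_{l\in I',\,l<i}w'_l .
$$
These vectors are nonnegative with disjoint supports. The same holds for a singleton, with $I=I'=\{k\}$, and for $I'\times I$, with $v,w$ exchanged.

Group the blocks into at most $2\ell$ families: the singletons, and two families for each dyadic length. Within a family the intervals $I$ are disjoint, so every signed sum of the vectors $f$ lies in $2\mathcal L$. Averaging over signs gives $\sum\|pf\|^2\le4\Gamma^2$, and likewise $\sum\|pg\|^2\le4\Gamma^2$. By \eqref{eq:disj}, $\Sigma\le8\delta\ell\Gamma^2\le\Gamma^2/8$. Now \eqref{eq:boot} gives $\Gamma^2\le2\|px\|^2+8\|p\|\Gamma$, and the lemma follows.
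\end{proof}

\begin{proof}[Proof of Theorem \ref{the:dec}]
Normalize $\|S^{1/2}HS^{1/2}\|_F=1$. Let $p_i$ be the norm $\|\cdot\|$ of the $i$-th row of $H$, and write this row as $p_i\theta_i^t$, with $\theta_i=0$ if $p_i=0$. Thus $\theta_i\ge0$ and $\|\theta_i\|\le1$. We shall approximate each $\theta_i$ from below by minima over smaller and smaller clusters of rows.

\medskip\noindent\emph{Step 1: coordinates.}
For a standard Gaussian vector $g$, put $x_i=\langle S^{1/2}\theta_i,g\rangle$. Then $px=HS^{1/2}g$, so $\EE\|px\|^2=1$. Since $p=\sqrt{\pi/2}\,\EE|px|$, Lemma \ref{lem:min} gives $\|p\|\le2$. Let $K=3\ell\ge6$. We fix a realization $x^1,\dots,x^K$ of $K$ independent copies of $x$ such that, for all indices,
\begin{equation}\label{eq:coord}
\sum_k\|px^k\|^2\le4K,\qquad|x^k_i|\le3\sqrt\ell,\qquad\|\theta_i-\theta_{i'}\|\le2\max_k|x^k_i-x^k_{i'}| .
\end{equation}
This is possible because the three conditions fail with probabilities at most $1/4$, $2nKe^{-9\ell/2}\le1/4$ and $n^22^{-K}\le1/4$.

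\medskip\noindent\emph{Step 2: partitions of unity.}
Let $\rho_j=K^{-j}$ for $j\ge0$, and let $t\in[0,1)^K$ be a shift, to be chosen at the end. A \emph{gap} of $x^k$ is an interval between two consecutive values of its entries. Define $x^{k,j}_i$ by subtracting from $x^k_i$ the lengths of all gaps to its left whose length is at most $\rho_{j+1}/n$. Then $0\le x_i^k-x_i^{k,j}\le\rho_{j+1}$. With $r_j(u)=\min\{1,u^+/\rho_{j+1}\}$ and $s\in t_k+\rho_j\mathbb Z$, put
$$
\tau^{k,j}_s=r_j(x^{k,j}-s\ind)-r_j(x^{k,j}-(s+\rho_j)\ind),\qquad\varphi_s^{k,j}=\sin^2(\pi\tau_s^{k,j}/2).
$$
At each index $i$ the numbers $\tau_s^{k,j}(i)$ are nonnegative, sum to $1$, and at most two are nonzero. Hence $\sum_s\varphi_s^{k,j}=\ind$.

Consider the window $W^j_s=[s-2\rho_{j+1},\,s+\rho_j+4\rho_{j+1})$. Its length is $\lambda\rho_j$, with $\lambda=1+6/K\le2$. If $\varphi_s^{k,j}(i)>0$, then $x_i^k\in[s,s+\rho_j+2\rho_{j+1}]\subset W_s^j$. Since windows of level $j+1$ have length at most $2\rho_{j+1}$,
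\begin{equation}\label{eq:nest}
\varphi_s^{k,j}\varphi_{s'}^{k,j+1}\ne0\quad\Longrightarrow\quad W^{j+1}_{s'}\subset W^j_s .
\end{equation}

\noindent\emph{Step 3: the decomposition.}
At \emph{stage} $(j,k)$, $0\le k\le K$, coordinate $l$ has level $j_l=j+1$ if $l\le k$, and $j_l=j$ otherwise. Stages $(j,K)$ and $(j+1,0)$ coincide. A \emph{cell} of this stage is a tuple $\bs=(s_l)$ with $s_l\in t_l+\rho_{j_l}\mathbb Z$. We set
$$
\Phi_\bs=\prod_l\varphi^{l,j_l}_{s_l},\qquad A_\bs=\{i:x_i^l\in W^{j_l}_{s_l}\text{ for all }l\},\qquad m_\bs=\min_{i\in A_\bs}\theta_i,
$$
with $m_\bs=0$ if $A_\bs$ is empty, and $H^{j,k}=\sum_\bs(p\Phi_\bs)m_\bs^t$. The support of $\Phi_\bs$ lies in $A_\bs$. By \eqref{eq:coord}, the set $\{\theta_i:i\in A_\bs\}$ has diameter at most $4\rho_j$. Hence $H^{J,0}=H$ for some $J$ independent of $t$. For $1\le k\le K$,
\begin{equation}\label{eq:tele}
H^{j,k}-H^{j,k-1}=\sum_{\bs,\bs'}\big(p\Phi_\bs\varphi^{k,j+1}_{s'_k}\big)(m_{\bs'}-m_\bs)^t,
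\end{equation}
where $\bs,\bs'$ are cells of stages $(j,k-1)$ and $(j,k)$ that agree outside coordinate $k$. Keep only the terms with nonzero left factor. For these, \eqref{eq:nest} gives $\varnothing\ne A_{\bs'}\subset A_\bs$, so $m_{\bs'}-m_\bs\ge0$. It also shows that each $\bs$ occurs at most $K+6\le2K$ times.

Adding \eqref{eq:tele}, for all $j<J$ and $k$, to $H^{0,0}$, we obtain $H=\sum a_\nu b_\nu^t$ with nonnegative factors. Let $\alpha_{j,k}$ and $\beta_{j,k}$ be the sums of the squared norms of the left and right factors in \eqref{eq:tele}. Let $\alpha_*,\beta_*$ be the same sums for $H^{0,0}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\Big(\sum_\nu\|a_\nu\|\|b_\nu\|\Big)^2\le\Big(\alpha_*+\sum_{j,k}\rho_j^2\alpha_{j,k}\Big)\Big(\beta_*+\sum_{j,k}\rho_j^{-2}\beta_{j,k}\Big).
\end{equation}

\noindent\emph{Step 4: the first factor is at most $C\ell^9$, for every $t$.}
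Take independent signs $\sigma^{k,j}_s$, and let $\xi^{k,j}=\pi\sum_{s:\,\sigma_s^{k,j}=-1}\tau_s^{k,j}$. Checking the at most two nonzero terms at each index gives $\sum_s\sigma_s^{k,j}\varphi_s^{k,j}=\cos\xi^{k,j}$.

Consider $q\le K+1$ of our partitions, with distinct labels $(k,j)$, and relabel them $1,\dots,q$. The product $\prod_\nu\cos\xi^\nu$ is the average of $\cos(\sum_\nu\pm\xi^\nu)$ over all signs. By convexity, and Lemma \ref{lem:lip} with $T=\pi q$ and $\Lambda=1$,
$$
\sum_{s_1,\dots,s_q}\Big\|p\prod_\nu\varphi^\nu_{s_\nu}\Big\|^2=\EE\Big\|p\prod_\nu\cos\xi^\nu\Big\|^2\le\EE\Big\|p\cos\Big(\sum_\nu\pm\xi^\nu\Big)\Big\|^2\le C\Big(\sum_\nu\EE\|p\xi^\nu\|^2+K^2\Big).
$$
With $e_j=\sum_k\EE\|p\xi^{k,j}\|^2$, we obtain
\begin{equation}\label{eq:alpha}
\alpha_*\le C(e_0+K^2),\qquad\alpha_{j,k}\le C(e_j+e_{j+1}+K^2).
\end{equation}

Now fix $k$ and let $y=\sum_{j\le J}\pm\rho_j\xi^{k,j}$, with arbitrary signs, so that $|y_i|\le2\pi$. Across a gap of $x^k$ of length $d$, the term $\rho_j\xi^{k,j}$ does not change if $\rho_{j+1}\ge nd$. Otherwise it changes by at most $\pi\min\{Kd,\rho_j\}$. At most $\ell$ values of $j$ satisfy $d\le\rho_{j+1}<nd$, and those with $\rho_{j+1}<d$ contribute at most $2\pi Kd$ in total. Thus Lemma \ref{lem:lip} applies to $x^k$ and $y$, with $\Lambda=\pi K(\ell+2)$ and $T=3\sqrt\ell$. Averaging over signs and using \eqref{eq:coord},
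$$
\sum_{j\le J}\rho_j^2e_j\le C\ell^4\sum_k(\|px^k\|^2+\ell)\le C\ell^6 .
$$
Since $\rho_j=K\rho_{j+1}$, \eqref{eq:alpha} gives $\alpha_*\le C\ell^6$ and $\sum_j\rho_j^2\alpha_{j,k}\le C\ell^8$ for each of the $K$ values of $k$.

\medskip\noindent\emph{Step 5: for $t$ uniform on $[0,1)^K$, the second factor has mean at most $Cn\ell^3$.}
For a set $A$ of indices, let $z_A$ be the mean of $(\theta_i)_{i\in A}$ and $v(A)=\sum_{i\in A}\|\theta_i-z_A\|^2$, with $v(\varnothing)=0$. For a term of \eqref{eq:tele}, Lemma \ref{lem:min} shows that $\|m_\bs-z_{A_\bs}\|^2$ and $\|m_{\bs'}-z_{A_\bs}\|^2$ are both at most $2v(A_\bs)$. Therefore
$$
\beta_{j,k}\le16K\sum_{\bs\text{ of stage }(j,k-1)}v(A_\bs),\qquad\beta_*\le2\sum_{\bs\text{ of stage }(0,0)}|A_\bs| .
$$
At any stage, an index belongs on average to $\lambda^K\le e^6$ sets $A_\bs$. So $\EE\beta_*\le Cn$.

Fix $k$ and put $X_i=(x_i^1,\dots,x_i^K)$. The products of windows at stage $(j,k-1)$ are translates of a box $Q_j=K^{-j}Q_0$. Tile $\RR^K$ by a uniformly shifted grid of copies of $Q_0$, and subdivide it successively into copies of $Q_1,Q_2,\dots$. Through the points $X_i$, this induces nested random partitions $\mathcal P_j$ of $\{1,\dots,n\}$, and
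$$
\EE\sum_\bs v(A_\bs)=\frac{\lambda^K}{\mathrm{vol}(Q_j)}\int_{\RR^K}v(\{i:X_i\in u+Q_j\})\,du=\lambda^K\,\EE v_j,\qquad v_j:=\sum_{A\in\mathcal P_j}v(A).
$$
If $A'\in\mathcal P_{j+1}$ is contained in $A\in\mathcal P_j$, then $\|z_{A'}-z_A\|\le4\rho_j(1-|A'|/|A|)$ by \eqref{eq:coord}. Since $(1-u)^2\le\log(1/u)$ on $(0,1]$,
$$
v_j-v_{j+1}=\sum_{A'\subset A}|A'|\,\|z_{A'}-z_A\|^2\le16\rho_j^2h_j,\qquad h_j:=\sum_{A'\subset A}|A'|\log\frac{|A|}{|A'|}.
$$
The sum $\sum_jh_j$ telescopes and is at most $n\log n$. Also $v_j=0$ for large $j$. Hence
$$
\sum_j\rho_j^{-2}v_j\le16\sum_j\sum_{j'\ge j}K^{-2(j'-j)}h_{j'}\le32\,n\log n .
$$
Summing over $k$ gives the bound $CK^2n\log n\le Cn\ell^3$.

By Steps 4 and 5, the right side of \eqref{eq:cs} is at most $Cn\ell^{12}$ for some $t$.
\end{proof}

\section{Proof of Theorem \ref{the:2}.}

The main task is to find a bounded matrix that is almost nonnegative on pairs of nonnegative vectors, but far from every nonnegative matrix. We obtain it by sampling a kernel.

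Finite sets carry the uniform probability. A kernel $P$ on $\Omega\times\Omega'$ acts between the $L^2$ spaces by $Pb(x)=\EE_yP(x,y)b(y)$. Put
$$
\omega(P)=\sup\{-\EE[a\,Pb]:\ a,b\ge0,\ \|a\|_{L^2},\|b\|_{L^2}\le1\}.
$$
This is also the supremum of $\|(Pb)^-\|_{L^2}$ over the same $b$. Like the operator norm, it is invariant under transposition.

\begin{lemma}\label{lem:samp}
Assume $|P|\le B$ and $m,|\Omega|,|\Omega'|\le e^L/2$. Let $x_1,\dots,x_m$ be independent and uniform in $\Omega$, and $P'(i,y)=P(x_i,y)$. With probability at least $1-e^{-L}$,
$$
\omega(P')\le C\big(\omega(P)+BL^{3/2}m^{-1/2}\big),\qquad\|P'\|_{\op}\le C\big(\|P\|_{\op}+BL^{3/2}m^{-1/2}\big).
$$
\end{lemma}
\begin{proof}
For $0\le j\le\lceil\log_2m\rceil$, let $t_j=2^{-j}B$ and $s_j=\lceil64\cdot4^jL\rceil$. Let $\mathcal F_j$ be the family of sets $\{g>3t_j/4\}$, where $g$ is an average of $s_j$ functions of the form $\pm P(\cdot,y)$. Then $|\mathcal F_j|\le e^{s_jL}$. The number $N_F$ of sample points in $F$ satisfies $\EE e^{N_F}\le e^{2m\mathbb P(F)}$. By Markov's inequality, outside an event of probability at most $\sum_je^{-s_jL}\le e^{-L}$,
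$$
N_F\le2m\mathbb P(F)+2s_jL\qquad\text{for all $j$ and all }F\in\mathcal F_j .
$$
Let $\|b\|_{L^2}\le1$. Then $f=Pb$ is a convex combination of the functions $\pm P(\cdot,y)$. Sample $s_j$ of them according to its weights. By Hoeffding's inequality and a union bound over $\Omega$, some such average $g$ satisfies $|f-g|\le t_j/4$ everywhere. So there is $F\in\mathcal F_j$ with $\{f>t_j\}\subset F\subset\{f>t_j/2\}$, and
$$
\tfrac1m\#\{i:f(x_i)>t_j\}\le2\,\mathbb P(f>t_j/2)+CB^2L^2/(mt_j^2).
$$
Since $(f^+)^2\le B^2/m^2+4\sum_jt_j^2\ind_{\{f>t_j\}}$, summing over $j$ gives
$$
\|(P'b)^+\|_{L^2}^2\le C\|(Pb)^+\|_{L^2}^2+CB^2L^3/m .
$$
Applying this to $b$ and $-b$ proves both claims.
\end{proof}

\begin{lemma}\label{lem:Q}
Let $\gamma\in(0,1/2)$. There is $c'_\gamma>0$ such that, for all large $m$, there is a matrix $Q$ of size $m$ with the following properties, where $\omega=m^{(\gamma-1)/2}$.
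\begin{enumerate}[(a)]
\item $\|Q\|_{\op}\le C$, and $\langle a,Qb\rangle\ge-\omega\|a\|_2\|b\|_2$ for $a,b\ge0$.
\item Every row and column of $Q$ has sum at most $2$ and euclidean norm at most $\omega$.
\item $\|Q-A\|_{\op}\ge c'_\gamma$ for every nonnegative matrix $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $d=\lceil24\log m\rceil$. Choose $\alpha\in(0,1/2)$ small, and then a large power $q$ of $2$, both depending only on $\gamma$, so that for large $m$
$$
B:=(e/\alpha)^{\alpha d}\le m^{\gamma/4},\qquad2^dq^{-\alpha d/2}\le1/m .
$$
Let $W$ be the Kronecker product of a Hadamard matrix of order $q$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. It has entries $\pm1$, zero row and column sums, and norm $q^{-1/2}$ as a kernel. For $x,y\in\Omega=\{1,\dots,2q\}^d$, write $W_k(x,y)=W(x(k),y(k))$, and define
$$
T=\prod_{k=1}^d(1+W_k),\qquad P=\sum_{\substack{F\subset\{1,\dots,d\}\\|F|\le\alpha d}}\ \prod_{k\in F}W_k,\qquad h=\frac12-\frac1d\sum_{k=1}^dW_k .
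$$
The kernel $T$ is nonnegative. It is a tensor power of $1+W$, so its norm is $1$. The kernel $\prod_{k\in F}W_k$ has norm $q^{-|F|/2}$, whence $\|T-P\|_{\op}\le1/m$. Thus $\omega(P)\le1/m$ and $\|P\|_{\op}\le2$. Moreover $|P|\le B$, and all row and column means of $P$ equal $1$. On $\Omega\times\Omega$ the $W_k$ are independent random signs, so
$$
\EE[Ph]=-\tfrac12,\qquad\mathbb P(h<0)\le e^{-d/8}\le m^{-3}.
$$

Take independent uniform points $x_1,\dots,x_m,y_1,\dots,y_m$ in $\Omega$, and put
$$
Q_{ij}=P(x_i,y_j)/m,\qquad H_{ij}=h(x_i,y_j)/m .
$$
We check that each property holds with probability tending to $1$. For $(a)$, apply Lemma \ref{lem:samp} to the rows and then to the columns, with $L=\log(2|\Omega|)=O_\gamma(\log m)$. Part $(b)$ follows from Hoeffding's inequality and $|Q_{ij}|\le B/m$.

For $(c)$, a union bound gives $H\ge0$ with probability at least $1-1/m$. The sum $\sum Q_{ij}H_{ij}$ has mean $-1/2$ and variance at most $CB^2/m$, so it is at most $-1/4$ with probability tending to $1$. Finally, $H$ is an average of $d$ matrices of rank at most $2q$ and Frobenius norm at most $3/2$. Its trace norm is therefore at most $3\sqrt q$. For $A\ge0$ we conclude that
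$$
\tfrac14\le\sum_{i,j}(A-Q)_{ij}H_{ij}\le3\sqrt q\,\|A-Q\|_{\op},
$$
which proves $(c)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:2}]
Let $m=\lfloor(n-1)/2\rfloor$. It suffices to find symmetric positive definite matrices $M$ of size $2m$ that satisfy $(B_{\sqrt\varepsilon/2})$ and are at the stated distances from the $Z$-matrices. Indeed, append a diagonal entry $1$ if needed, to reach size $n-1$; this preserves $(B_{\sqrt\varepsilon/2})$. Then consider, with $e_0$ the basis vector of index $0$,
$$
U=(\widehat M+\tau e_0e_0^t)^{-1}=\begin{pmatrix}0&0\\0&M^{-1}\end{pmatrix}+\tau^{-1}\ind\ind^t .
$$
This matrix is positive definite, and its entries are positive for small $\tau>0$. By Lemma \ref{lem:basic} it satisfies $(I_\varepsilon)$, and the distances have not decreased.

For $U_1$, let $M$ be the direct sum of $m$ blocks $\left(\begin{smallmatrix}2&\theta\\\theta&2\end{smallmatrix}\right)$, with $\theta=\sqrt\varepsilon/2$. Its eigenvalues lie in $[1,5/2]$. Admissible pairs have $\langle a,b\rangle\ge0$, so $(B_\theta)$ holds. Every $Z$-matrix $N$ satisfies $d_F(M,N)\ge\frac25\theta\sqrt{2m}\ge\sqrt{n\varepsilon}/10$.

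For $U_2$, take $Q$ from Lemma \ref{lem:Q}, and set
$$
G=\begin{pmatrix}0&Q\\Q^t&0\end{pmatrix},\quad\Lambda=\|Q\|_{\op}+3,\quad\theta=\min\{1,\tfrac14m^{1/2-\gamma}\sqrt\varepsilon\},\quad M=\Lambda\II-\theta G .
$$
Then $M\ind\ge\ind$, and the eigenvalues of $M$ lie in $[1,2\Lambda]$. Let $(a,b)$ be admissible at level $r$. If $\langle a,\ind\rangle\ge\omega\sqrt{2m}\|a\|_2$, then by $(a)$
$$
\langle a,Mb\rangle=r\langle a,M\ind\rangle+\theta\langle a,G(r\ind-b)\rangle\ge r\langle a,\ind\rangle-\theta\omega\|a\|_2\big(r\sqrt{2m}+\|b\|_2\big)\ge-\theta\omega\|a\|_2\|b\|_2 .
$$
Otherwise, by $(b)$,
$$
\langle a,Mb\rangle\ge-\theta\langle a,Gb\rangle\ge-\theta\omega\langle a,\ind\rangle\|b\|_2\ge-\theta\omega^2\sqrt{2m}\,\|a\|_2\|b\|_2 .
$$
Both constants are at most $2\theta m^{\gamma-1/2}\le\sqrt\varepsilon/2$, so $(B_{\sqrt\varepsilon/2})$ holds. The upper right block of a $Z$-matrix $N$ is nonpositive, so $(c)$ gives $\|M-N\|_{\op}\ge\theta c'_\gamma$. Hence $d_{\op}(M,N)\ge\theta c'_\gamma/(2\Lambda)$, as required.
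\end{proof}

\section{Some complements}\label{sec:comp}

Positive definiteness is not assumed in \cite{DMS}, but Theorem 1.1 there follows from Theorem \ref{the:1} by a perturbation. Let $U$ be nonsingular and satisfy $(I_0)$. Scaling gives $\langle y^+,My\rangle\ge0$. Adding the same inequality for $-y$ gives $\langle y,My\rangle\ge0$. So for $t>0$ the matrix $(M+t\II)^{-1}$ is positive definite, and it still satisfies $(I_0)$. By part $(i)$, $M+t\II$ is a $Z$-matrix with nonnegative row sums, and we let $t\downarrow0$. Conversely, if $U$ is a double potential, $(M+t\II)^{-1}$ is a positive definite potential. We apply part $(iii)$ with $\delta=0$ and pass to the limit.

Thus $(I_0)$ for $U$ alone produces a potential. One may ask whether $(I_\varepsilon)$ for $U$ alone produces a nearby potential. It does not, already in size $3$, and this explains the form of part $(i)$.

\begin{proposition}
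For all $\varepsilon>0$ and $A>0$ there is a positive definite $U$ of size $3$ satisfying $(I_\varepsilon)$, such that $d_{\op}(U^{-1},V^{-1})>A$ for every potential $V$.
\end{proposition}
\begin{proof}
Fix $0<s\le1/24$ with $72s^2\le\varepsilon$. For $0<\tau\le1/4$, let
$$
M=\begin{pmatrix}1&-1-2s&2s\\-1&2+2s+s^2&-(1+s)^2\\0&-(1-2\tau+s^2)&(1-\tau)^2+s^2\end{pmatrix}+\tau^4\II .
$$
Then $0\le M\ind=O(\tau^2)$ and
$$
\|y\|^2=(y_1-(1+s)y_2+sy_3)^2+(y_2-(1-\tau)y_3)^2+\tau^4\|y\|_2^2 .
$$
Put $v=(1+s,1,0)^t$ and $\psi=\ind-\tau v$, so that $\|\psi\|=O(\tau^2)$ and $1/2\le\psi_1\le1$. The form $f(y)=y_1-\psi_1y_3$ is the first linear form above plus $(1+s)$ times the second. Hence $|f(y)|\le\sqrt3\|y\|$.

For an admissible pair, $\langle a,Mb\rangle\ge-2sa_1(r-b_3)$. If the right side is negative, then $a_3=0$ and $b_1=r$, which give $a_1=f(a)$ and $r-b_3\le2f(b)$. So $M$ satisfies $(B_{12s})$, and $U=M^{-1}$ satisfies $(I_\varepsilon)$.

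Suppose that for every $\tau$ some potential $V$ has $d_{\op}(M,V^{-1})\le A$. Then $D=V^{-1}-M$ is bounded, and $D\psi$ and $D^t\psi$ are $O(\tau^2)$. Any limit point $D^0$ as $\tau\downarrow0$ has zero row and column sums. From $0\le V^{-1}\ind=\tau Dv+O(\tau^2)$ we get $D^0v\ge0$. The entries of $D^0v$ sum to zero, so $D^0v=0$. The first entry of $D^0(v-\ind)=0$ now gives $sD^0_{11}=D^0_{13}\le-2s$. Thus $(V^{-1})_{11}<0$ for some small $\tau$, which is impossible for a potential.
\end{proof}

We have not optimized the power of the logarithm in Theorem \ref{the:1}, and we do not know whether this factor can be removed. In particular, the behaviour of $\Delta(n,1/n)$ is left open.

\end{document}
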